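# A short proof of the sampling cost of weak resource distillation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weak resource distillation turns a quasi-probability decomposition of a quantum state into a sampler for its measurement outcomes. Onishi, Hahn, and Takagi bounded its cost in terms of the negativity of the decomposition, using a concentration analysis of rejection sampling. Here, we derive their theorem from the variance of a binomial random variable. We subtract two histograms, discard the negative entries, and draw from what remains. The output error is at most the expected discarded weight, and positivity of the target state bounds this weight in terms of the negative component alone. The argument needs no concentration inequality, improves the constant, and removes the failure probability. An independent second proof gives the original bound for a sampler that is trained once and then reused.

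&nbsp;

A state that a device cannot prepare can often be written as a signed combination of states that it can. Such decompositions underlie probabilistic error cancellation [1] and virtual resource distillation [2], where the signs are absorbed into an average over many runs. Producing an individual measurement outcome is harder, because an outcome cannot be returned with a negative weight.

Onishi, Hahn, and Takagi [3] named this task *weak resource distillation* and gave a sampling cost whose leading term vanishes with the negativity. They learn the acceptance ratios of a rejection sampler [4] and then control the sum of the errors in these ratios. The errors are nonlinear and mutually dependent. Their analysis combines negative association, a monotonicity lemma for empirical means, an inverse binomial moment, Chebyshev's inequality, and a stability bound for rejection sampling. We know of no other proof.

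In this work, we obtain a stronger bound without any of these ingredients. Our protocol is the clipped histogram of Liu and Cai [5], with the number of samples of each sign fixed in advance, as in stratified sampling [6]. We use an observation that Raskhodnikova, Sivakumar, Smith, and Swanberg applied to private sampling [7]: drawing from an unbiased estimate of a distribution causes no error, however noisy the estimate. Only the clipping therefore has to be paid for. Our contribution is a comparison that bounds its cost by the negative component of the decomposition.

***Preliminaries.***— Let $\rho=c_+\sigma_+-c_-\sigma_-$ be a finite-dimensional state, where $\sigma_\pm$ are available states and $c_\pm\ge0$. Then $c_+-c_-=1$, and we put $\gamma=c_++c_-=1+2c_-$. A *sample* of $\sigma_\pm$ is one computational-basis measurement, with distribution $p_x^\pm=\langle x|\sigma_\pm|x\rangle$. The target distribution is

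$$
p_x=\langle x|\rho|x\rangle=a_x-b_x,\qquad a_x=c_+p_x^+,\qquad b_x=c_-p_x^- .
$$

Positivity of $\rho$ gives $b_x\le a_x$. Outcomes with $a_x=0$ never occur in our protocols, and we omit them wherever a ratio appears.

A protocol may spend some samples setting up a sampler, and it then runs the sampler to obtain one outcome. Let $\tilde p$ be the output distribution of that sampler. Weak distillation with parameters $(\epsilon,\delta)$ requires that, with probability at least $1-\delta$, an outcome is returned and

$$
d_{\rm tv}(p,\tilde p)=\tfrac12\sum_x|p_x-\tilde p_x|\le\epsilon .
$$

The sampling cost $N$ counts the samples of both stages.

The bounds involve the Rényi entropy $H_{1/2}(P)=2\log_2\sum_x\sqrt{P_x}$ and the quantities

$$
A=2^{\frac12H_{1/2}(p^-)}=\sum_x\sqrt{p_x^-}\ge1,\qquad
h_x=\frac{a_xb_x}{a_x+b_x},\qquad
S=\Big(\sum_x\sqrt{h_x}\Big)^2 .
$$

Since $b_x/2\le h_x\le b_x\le a_x$, we have

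$$
\tfrac12c_-A^2\le S\le c_-A^2\le c_+2^{H_{1/2}(p^+)}. \tag{1}
$$

***Weak distillation by cancellation.***— We first state the main theorem of Ref. [3], including the sharper version in its Supplemental Material.

**Theorem 1** (Onishi, Hahn, and Takagi). *Let $\epsilon,\delta_1,\delta_2\in(0,1)$ and $1-\delta=(1-\delta_1)(1-\delta_2)$. Let $M$ be any integer with*

$$
M\ge\frac{\log(1/\delta_2)}{\log\frac{(1+\epsilon)\gamma}{(1+\epsilon)c_-+\epsilon\gamma}} . \tag{2}
$$

*Then $\rho$ admits weak distillation with parameters $(\epsilon,\delta)$ at cost $N\le B+M$, where*

$$
B:=8\gamma\Big(\frac{1+\epsilon}{\epsilon}\Big)^2\Big(\sqrt S+\sqrt{\frac{c_-}{\delta_1}}\Big)^2
\le 8c_-\gamma\Big(\frac{1+\epsilon}{\epsilon}\Big)^2\Big(2^{\frac12H_{1/2}(p^-)}+\delta_1^{-1/2}\Big)^2. \tag{3}
$$

The inequality in (3) follows from (1), as does the version with $H_{1/2}(p^+)$ given in Ref. [3]. We deduce Theorem 1 from the following stronger statement.

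**Theorem 2.** *For every $\epsilon\in(0,1)$, there is a sampler that always returns an outcome, satisfies $d_{\rm tv}(p,\tilde p)\le\epsilon$, and has total cost*

$$
N\le1+\frac{c_-\gamma}{\epsilon^2}\,2^{H_{1/2}(p^-)} . \tag{4}
$$

Both theorems are proved in Sec. 1 of the Supplemental Material. The sampler forms histograms $\hat a$ and $\hat b$ of total weights $c_+$ and $c_-$, and draws from the positive part of $\hat a-\hat b$. Clipping occurs at $x$ only if $\hat b_x>\hat a_x$. The key step is

$$
\hat b_x-\hat a_x\le\hat b_x-\frac{b_x}{a_x}\,\hat a_x .
$$

The right-hand side has mean zero, and its variance is controlled by $b_x$, however large $a_x$ may be. This explains why the negativity and the entropy of $p^-$ govern the cost.

Theorem 2 concerns the distribution of the returned outcome. The histogram itself need not be close to $p$, and every run uses new samples. Theorem 1 likewise counts the cost of one outcome, but the protocol of Ref. [3] has a further feature: its acceptance ratios can be stored and reused. The next result proves Theorem 1 with this feature included. Write $q=(c_+p^++c_-p^-)/\gamma$, and note that a draw from $q$ costs one sample.

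**Theorem 3.** *With the parameters of Theorem 1, let $n=\lfloor B/2\rfloor$. From $n$ samples one can compute acceptance ratios $R_x\in[0,1]$ such that, with probability at least $1-\delta_1$, both statements below hold conditionally on those samples.*

*(i) A proposal $x\sim q$, accepted with probability $R_x$, is accepted with overall probability at least $1/[(1+\epsilon)\gamma]$. The distribution of an accepted proposal is within $\epsilon/(1+\epsilon)$ of $p$ in total variation.*

*(ii) Suppose that we return the first accepted proposal, accepting the $(n+1)$th unconditionally if it is reached. The output distribution is then within $\epsilon$ of $p$ in total variation.*

*The total cost in (ii) is at most $2n+1\le B+M$.*

The proof is in Sec. 2 of the Supplemental Material. By (i), each further outcome costs at most $(1+\epsilon)\gamma$ samples on average after successful training.

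We remark that Ref. [3] derives $M$ from the rejection probability $2c_-/\gamma+\epsilon/(1+\epsilon)$, whereas the printed formula (2) has $c_-$ in place of $2c_-$. The printed version is the stronger claim. Our proofs use only $M\ge1$, so they establish it as printed.

***Applications.***— Our protocols need $A$ or $S$ only to choose the number of samples, and any upper bound can be substituted. For example, suppose that a device prepares $\sigma_+=(1-\lambda)\rho+\lambda\tau$ with $\lambda<1$, and that it can also prepare $\sigma_-=\tau$. If measuring $\tau$ has at most $d$ possible outcomes, then $A^2\le d$, and Theorem 2 gives

$$
N\le1+\frac{\lambda(1+\lambda)}{(1-\lambda)^2}\,\frac{d}{\epsilon^2}.
$$

Global depolarizing noise on $k$ qubits has $d=2^k$. Noise that resets the register to a fixed basis state has $d=1$, so it can be mitigated at a cost independent of the system size and of $\rho$.

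***Conclusions.***— We derived the sampling cost of weak resource distillation from the bias of a clipped histogram. For one outcome, the dependence on the negativity requires neither rejection sampling nor concentration, and no failure probability is needed. For a reusable sampler, a leave-one-out estimate supplies the concentration. We leave open whether (4) is optimal, and how the optimal cost grows with the number of outcomes requested.

---

# Supplemental Material

## List of symbols

| Symbol | Meaning |
|---|---|
| $\mathbb E,\ \mathbb V$ | Mean and variance |
| $[z]_+$ | $\max\{z,0\}$ |
| $a_x,\ b_x$ | $c_+p_x^+$ and $c_-p_x^-$ |
| $\tilde\epsilon$ | $\epsilon/(1+\epsilon)$ |

For probability distributions $P$ and $Q$, we use the identity $d_{\rm tv}(P,Q)=\sum_x[P_x-Q_x]_+$.

## 1. Proof of Theorems 1 and 2

*Proof of Theorem 2.* If $c_-\le\epsilon$, return one sample of $\sigma_+$. Since $p-p^+=c_-(p^+-p^-)$, the error is at most $c_-\le\epsilon$.

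Otherwise, put $t=c_-A^2/(2\epsilon^2)$ and take $n_\pm=\lceil tc_\pm\rceil$ samples of $\sigma_\pm$. We have $t\gamma\ge c_-^2/\epsilon^2>1$, so the cost is at most $t\gamma+2\le1+2t\gamma$, which is (4).

Let $N_x^\pm$ count the samples of $\sigma_\pm$ with outcome $x$, and set

$$
\hat a_x=\frac{c_+N_x^+}{n_+},\qquad \hat b_x=\frac{c_-N_x^-}{n_-}.
$$

These are independent rescaled binomial variables, with means $a_x$ and $b_x$ and variances at most $a_x/t$ and $b_x/t$. Return $x$ with probability

$$
\frac{[\hat a_x-\hat b_x]_+}{\sum_y[\hat a_y-\hat b_y]_+}.
$$

The denominator is at least $\sum_y(\hat a_y-\hat b_y)=c_+-c_-=1$. Using $[z]_+=z+[-z]_+$, we find that the output distribution satisfies

$$
\tilde p_x\le\mathbb E\,[\hat a_x-\hat b_x]_+=p_x+\mathbb E\,[\hat b_x-\hat a_x]_+ .
$$

Define $D_x=\hat b_x-(b_x/a_x)\hat a_x$, which has mean zero. Because $b_x\le a_x$,

$$
\hat b_x-\hat a_x\le D_x,\qquad
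\mathbb V[D_x]\le\frac{b_x}{t}+\frac{b_x^2}{a_xt}\le\frac{2b_x}{t}.
$$

A variable of mean zero obeys $\mathbb E\,[D_x]_+=\frac12\mathbb E|D_x|\le\frac12\sqrt{\mathbb V[D_x]}$. Therefore

$$
d_{\rm tv}(p,\tilde p)=\sum_x[\tilde p_x-p_x]_+\le\sum_x\sqrt{\frac{b_x}{2t}}=A\sqrt{\frac{c_-}{2t}}=\epsilon .\qquad\square
$$

*Proof of Theorem 1.* Since $\gamma>(1+\epsilon)c_-$, the right-hand side of (2) is positive, so $M\ge1$. The sampler of Theorem 2 never fails, and by (1) its cost is at most $1+2\gamma S/\epsilon^2\le M+B/4$. $\square$

## 2. Alternative proof with a reusable sampler

This section proves Theorem 3. The rejection scheme, the first bound in (6), and the plan of bounding a mean and a variance follow Ref. [3]. We make two changes to the estimation stage. We add one to the denominator of the estimator, in the spirit of Laplace smoothing. We also replace negative association and the monotonicity lemma by the Efron–Stein inequality [8, 9], which Devroye [10] applied to $L_1$ errors in density estimation.

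### A. Two standard facts

Let $Y_1,\dots,Y_n$ be independent variables taking finitely many values. Let $Z$ be a function of them, and let $Z_i$ be any function of the variables other than $Y_i$. The Efron–Stein inequality states that

$$
\mathbb V[Z]\le\sum_i\mathbb E(Z-Z_i)^2 . \tag{5}
$$

To see this, put $\Delta_i=\mathbb E[Z\mid Y_1,\dots,Y_i]-\mathbb E[Z\mid Y_1,\dots,Y_{i-1}]$. These increments are orthogonal, so $\mathbb V[Z]=\sum_i\mathbb E\Delta_i^2$. Averaging over $Y_i$ gives $\mathbb E[\Delta_iZ_i]=0$. Hence $\mathbb E\Delta_i^2=\mathbb E[\Delta_i(Z-Z_i)]$, and Cauchy–Schwarz yields $\mathbb E\Delta_i^2\le\mathbb E(Z-Z_i)^2$.

Next, if $K\sim{\rm Bin}(m,u)$ with $u>0$, then

$$
\mathbb E\frac1{K+1}\le\frac1{(m+1)u},\qquad
\mathbb E\frac1{(K+1)(K+2)}\le\frac1{(m+1)(m+2)u^2}. \tag{6}
$$

These follow by applying $\frac1{k+1}\binom mk=\frac1{m+1}\binom{m+1}{k+1}$ once or twice, and bounding the resulting sum of binomial probabilities by one.

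### B. Proof of Theorem 3

*Procedure.* Take $n$ independent samples, each time choosing $\sigma_\pm$ with probability $c_\pm/\gamma$. Each outcome has distribution $q$. Given the outcome $x$, the sample came from $\sigma_-$ with probability $\theta_x=b_x/(a_x+b_x)\le\frac12$. With $v_x=\theta_x(1-\theta_x)$, we have

$$
p_x=\gamma q_x(1-2\theta_x),\qquad h_x=\gamma q_xv_x,\qquad\theta_x^2\le v_x .
$$

Suppose that $x$ occurs $N_x$ times, of which $N_x^-$ come from $\sigma_-$. Define

$$
T_x=\frac{N_x^-}{N_x+1},\qquad R_x=[1-2T_x]_+,\qquad w_x=\gamma q_xR_x .
$$

Since $1-2\theta_x\ge0$, taking the positive part cannot increase the error, and so

$$
\sum_x|w_x-p_x|\le Z:=2\gamma\sum_xq_x|T_x-\theta_x| . \tag{7}
$$

*Mean of $Z$.* Given $N_x=k$, the count $N_x^-$ is ${\rm Bin}(k,\theta_x)$. For every $k\ge0$, therefore,

$$
\mathbb E[(T_x-\theta_x)^2\mid N_x=k]=\frac{kv_x+\theta_x^2}{(k+1)^2}\le\frac{v_x}{k+1}. \tag{8}
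$$

Since $N_x\sim{\rm Bin}(n,q_x)$, Cauchy–Schwarz and (6) give

$$
\mathbb EZ\le2\gamma\sum_xq_x\sqrt{\frac{v_x}{(n+1)q_x}}=2\sqrt{\frac{\gamma S}{n+1}} .
$$

*Variance of $Z$.* For $n\ge1$, let primes denote quantities computed with one specified sample left out. Condition on that sample having outcome $x$ and on $N_x'=k$. Let $\xi$ indicate that it came from $\sigma_-$. Restoring the sample changes only $T_x$, by

$$
T_x-T_x'=\frac{\xi-T_x'}{k+2}.
$$

Under this conditioning, $\xi$ is independent of $T_x'$ and has mean $\theta_x$ and variance $v_x$. By (8), the conditional mean square of the change is at most

$$
\frac{v_x+v_x/(k+1)}{(k+2)^2}=\frac{v_x}{(k+1)(k+2)} .
$$

Now $N_x'\sim{\rm Bin}(n-1,q_x)$, so (5) and (6) give

$$
\mathbb V[Z]\le n\sum_xq_x\,\frac{(2\gamma q_x)^2v_x}{n(n+1)q_x^2}
=\frac{4\gamma}{n+1}\sum_xh_x\le\frac{4\gamma c_-}{n+1}.
$$

The final bound also holds for $n=0$, when $Z$ is constant. Chebyshev's inequality and $n+1>B/2$ show that, with probability at least $1-\delta_1$,

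$$
Z\le2\sqrt{\frac{\gamma}{n+1}}\Big(\sqrt S+\sqrt{\frac{c_-}{\delta_1}}\Big)\le\tilde\epsilon .
$$

Fix training samples for which this holds.

*Statement (i).* Put $W=\sum_xw_x$. By (7), $W\ge1-\tilde\epsilon=1/(1+\epsilon)$. A proposal is accepted with probability $u=W/\gamma$, and an accepted proposal has distribution $w/W$. If $W\le1$, then $[p_x-w_x/W]_+\le|p_x-w_x|$ for every $x$. If $W\ge1$, then $[w_x/W-p_x]_+\le|p_x-w_x|$ for every $x$. In either case, summing gives $d_{\rm tv}(p,w/W)\le Z\le\tilde\epsilon$.

*Statement (ii).* The output distribution is $(1-\eta)w/W+\eta q$, where $\eta=(1-u)^n$. The quantity $(n+1)u(1-u)^n$ is a binomial probability, so

$$
\eta\le\frac1{(n+1)u}\le\frac{(1+\epsilon)\gamma}{n+1}.
$$

Also, $q_x\ge p_x/\gamma$ implies $d_{\rm tv}(p,q)\le1-1/\gamma=2c_-/\gamma$. Since $n+1>B/2\ge2c_-/\tilde\epsilon^2$, the output error is at most

$$
\tilde\epsilon+\frac{2c_-(1+\epsilon)}{n+1}\le\tilde\epsilon+(1+\epsilon)\tilde\epsilon^2=\epsilon .
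$$

Training and sampling together use at most $2n+1\le B+1\le B+M$ samples. An outcome is always returned, so the success probability is at least $1-\delta_1\ge1-\delta$. $\square$
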